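\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\BN}{\mathcal{B}_{\mathcal{N}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Hypothesis Spaces of Deep Sigmoid Networks\\ and Gevrey Classes on Hyperbolic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Xu and Yan associated a reproducing kernel Banach space with every deep network architecture. This paper asks which functions the space contains, for their example of the sigmoid activation with a Gaussian weight on the parameters. We prove that on compact sets the space of depth $D$ lies between two Gevrey classes of order $(D+1)/2$ whose types are arbitrarily close, provided that derivatives are measured in the hyperbolic metric of the input space. We compute the critical type. It depends on the widths only through the number of layers of width one, and for the hyperbolic tangent it does not depend on them at all. In particular, networks of width one and depth $D+1$ generate a strictly larger space than networks of depth $D$ and any widths. Furthermore, we obtain at every depth the asymptotics, with exact leading constants, of the logarithmic cost of minimum norm interpolation, the metric entropy, and the minimax risk.
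\end{abstract}

\section{Introduction}

A hypothesis space specifies which functions a learning method can produce, and its norm specifies what each of them costs. Wang, Xu and Yan \cite{WXY} constructed such a space $\BN$ for every fully connected deep neural network (DNN) architecture. Its elements are the integrals of the kernel $\N(x,\theta)\rho(\theta)$ against finite measures in the parameter $\theta$, where $\N$ is the network and $\rho$ is a weight. They proved that $\BN$ is a reproducing kernel Banach space (RKBS) and derived representer theorems for it. The construction gives no way to recognize a member of the space. This leads to a basic question: which functions belong to $\BN$, and how do the depth and the widths enter the answer?

We answer this question for an example put forward in \cite{WXY}, the sigmoid activation with $\rho(\theta)=\exp(-\|\theta\|_2^2)$, and also for the hyperbolic tangent. The answer is a root test. Suppose that the $k$th derivatives of a function grow like $A^k(k!)^{(D+1)/2}$, where $D$ is the depth and the derivatives are taken along unit vectors of the hyperbolic metric on $\R^s$. We find an explicit number $\tau$ such that, on compact sets, a bound with some $A<\tau$ is sufficient for membership and a bound with every $A>\tau$ is necessary. Thus the depth determines the order of smoothness, and the cost of the first-layer biases determines the geometry. The widths, whose influence is discussed informally in \cite[Section 4]{WXY}, have no effect on $\tau$ once they are at least two. The test is precise enough to give exact leading constants for three measures of the capacity of $\BN$.

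Intrinsic descriptions of network spaces have so far concerned mainly one hidden layer. Barron \cite{Barron} gave a Fourier sufficient condition for sigmoid networks with unrestricted inner weights. For ReLU networks, Savarese et al.\ \cite{Savarese} and Ongie et al.\ \cite{Ongie} identified the norm through second derivatives and the Radon transform; see also \cite{PN,Bartolucci}. Siegel and Xu \cite{SX} determined the order of the metric entropy of shallow variation spaces. Deep spaces were studied in \cite{EW,OP,NN}, and a depth separation for norm-bounded ReLU networks was proved in \cite{Parkinson}. Two recent exact results for deep ReLU networks assert that depth adds no functions. Nakhleh and Nowak \cite{NN} showed that their univariate spaces coincide at all depths, and Brunck et al.\ \cite{Brunck} showed that two hidden layers represent every continuous piecewise linear function. Closest to our setting, Attali \cite{Attali} obtained analytic and Gevrey upper bounds for shallow networks with bounded coefficients, where the Gevrey order is inherited from the activation. Here the activation is analytic, the Gevrey order is produced by the depth, and the upper bound has a converse with the same constant. We are not aware of an earlier result of this kind, even for one hidden layer, or of exact entropy or minimax constants for a space of DNNs.

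Several ingredients of the proofs are classical. Balancing the layers by the arithmetic--geometric mean inequality is standard in the study of weight decay \cite{NTS}. The idea that Gevrey functions are superpositions of poles, with weights decaying near the real axis, goes back to Dyn'kin \cite{Dynkin}. We also use the inversion formula for the Stieltjes transform \cite{HW} and the decomposition into plane waves \cite{John}. The passage from Fourier decay to entropy and risk follows the pattern known for analytic classes \cite{KT,GLT}.

The paper has six sections and an appendix. Section 2 recalls the hypothesis space, and Section 3 introduces the Gevrey classes. Section 4 proves the main result, Theorem \ref{thm:main}. Section 5 applies it to learning problems and to the comparison of architectures. Section 6 contains concluding remarks, and Appendix A provides the facts that we need about cutoff functions.

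\section{Hypothesis Spaces of Sigmoid Networks}

In this section we fix the notation and record a superposition principle.

The activation $\sigma$ is either the sigmoid $1/(1+e^{-z})$, in which case we set $h:=\pi$, or $\tanh z$, in which case we set $h:=\pi/2$. In both cases $\sigma$ is meromorphic with period $2ih$. Its poles are the odd multiples of $ih$, and they are simple with residue $1$. It is bounded on every set at positive distance from the poles. On $\R$, the derivative $\sigma'$ is positive, is largest at $0$, and vanishes at infinity.

Fix a depth $D\ge2$, the number $L:=D-1$ of hidden layers, and widths $m_1,\dots,m_L$. Set $m_0:=s$ and $m_D:=1$. For $\theta:=\{\W_j,\bb_j\}_{j=1}^D$ with $\W_j\in\R^{m_j\times m_{j-1}}$ and $\bb_j\in\R^{m_j}$, define
\[
\N^1(x):=\W_1x+\bb_1,\qquad \N^{j+1}(x):=\W_{j+1}\sigma(\N^j(x))+\bb_{j+1},\qquad \N(x,\theta):=\N^D(x).
\]
Let $\Theta$ be the parameter space and $\|\theta\|$ the Euclidean norm of all the entries of $\theta$. The kernel
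\[
\K(x,\theta):=\N(x,\theta)e^{-\|\theta\|^2}
\]
satisfies $\K(x,\cdot)\in C_0(\Theta)$. For $X\subseteq\R^s$, let $\BN(X)$ consist of the functions
\[
f_\mu(x):=\int_\Theta\K(x,\theta)\,d\mu(\theta),\quad x\in X,
\]
where $\mu$ is a finite signed Radon measure, with the norm $\|f\|_{\BN(X)}:=\inf\{\|\mu\|_{\rm TV}:f_\mu=f\text{ on }X\}$. Then $\BN:=\BN(\R^s)$ is the RKBS of \cite{WXY}, and $\BN(X)$ is the Banach space of its restrictions to $X$.

Scalar outputs entail no loss of generality. The space with $t$ outputs is the $t$-fold product of $\BN$, with an equivalent norm. Indeed, one component is embedded by setting the other rows of the output layer to zero, and it is extracted by absorbing the Gaussian factor of those rows into the measure. In the proofs we also allow complex measures. This does not change the norm of a real function, since we may take real parts.

\begin{lemma}\label{lem:sup}
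Suppose that $f(x)=\int f_\omega(x)\,d\omega$ for all $x\in X$, where $d\omega$ is a positive measure. If $\|f_\omega\|_{\BN(X)}\le c(\omega)$ with $c$ integrable, then $f\in\BN(X)$ and $\|f\|_{\BN(X)}\le\int c(\omega)\,d\omega$.
\end{lemma}
\begin{proof}
For finitely many points $x_j\in X$ and scalars $a_j$, we have
\[
\Big|\sum_ja_jf(x_j)\Big|\le\Big\|\sum_ja_j\K(x_j,\cdot)\Big\|_\infty\int c(\omega)\,d\omega .
\]
Hence $\K(x,\cdot)\mapsto f(x)$ defines a functional of norm at most $\int c$ on a subspace of $C_0(\Theta)$. The Hahn--Banach and Riesz theorems provide the required measure.
\end{proof}

Throughout, $C$ denotes a constant that may change from line to line and may depend on the architecture and on other fixed data. We write $\hat f(\xi):=\int f(x)e^{-i\xi\cdot x}dx$ and $e_\xi(x):=e^{i\xi\cdot x}$.

\section{Gevrey Classes on Hyperbolic Space}

We now introduce the smoothness classes with which $\BN$ will be compared.

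A neuron with a large weight vector $\xi$ is unsaturated at $x$ only if its bias is close to $-\xi\cdot x$. It then contributes about $|\xi|^2+(\xi\cdot x)^2$ to $\|\theta\|^2$. Accordingly, with $\jb{x}:=(1+|x|^2)^{1/2}$, we define the mutually dual norms
\[
|\xi|_x^*:=\big(|\xi|^2+(\xi\cdot x)^2\big)^{1/2},\qquad
|y|_x:=\Big(|y|^2-\frac{(x\cdot y)^2}{1+|x|^2}\Big)^{1/2}.
\]
The second is the hyperbolic metric, written in the chart $x\mapsto(x,\jb{x})$ of the hyperboloid model. Its volume is
\[
\operatorname{vol}_{\mathbb H}(X):=\int_X\jb{x}^{-1}dx .
\]
For $s=1$, we have $|\xi|_x^*=\jb{x}|\xi|$ and $|y|_x=|y|/\jb{x}$.

\begin{definition}
Let $U\subset\R^s$ be bounded and open, $\gamma\ge3/2$ and $A>0$. The Gevrey class $G^\gamma_A(U)$ of order $\gamma$ and type $A$ consists of the functions $f\in C^\infty(U)$ with
\[
\|f\|_{G^\gamma_A(U)}:=\sup\left\{\frac{|\partial_y^kf(x)|}{A^k(k!)^\gamma}:\ k\ge0,\ x\in U,\ |y|_x=1\right\}<\infty,
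\]
where $\partial_y$ is the ordinary derivative along the constant vector $y$.
\end{definition}

On the Fourier side, these classes are governed by the function
\[
\Phi_A(r):=\gamma\,(r/A)^{1/\gamma},\quad r\ge0 .
\]
The inequality $u^k\le k!\,e^u$ with $u=(r/A)^{1/\gamma}$ gives
\begin{equation}\label{eq:power}
r^k\le A^k(k!)^\gamma e^{\Phi_A(r)} .
\end{equation}
By a \emph{cutoff} we mean a real, smooth, compactly supported function $\chi$ such that $|\partial_y^k\chi|\le C^{k+1}(k!)^{5/4}$ for all $k\ge0$ and $|y|=1$; see Appendix A.

\begin{lemma}\label{lem:loc}
Let $0<A<A'$. There is $\delta>0$ such that, if $x_0\in U$ and $\chi$ is a cutoff supported in $\{x\in U:|x-x_0|\le\delta\}$, then for all $f\in G^\gamma_A(U)$ and $\xi\in\R^s$,

(i) $|\widehat{\chi f}(\xi)|\le C\|f\|_{G^\gamma_A(U)}\exp(-\Phi_{A'}(|\xi|^*_{x_0}))$,

(ii) $\|\chi e_\xi\|_{G^\gamma_{A'}(U)}\le C\exp(\Phi_A(|\xi|^*_{x_0}))$.
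\end{lemma}
\begin{proof}
Since $\gamma>5/4$, we have $\chi\in G^\gamma_{A/2}(U)$. Leibniz' rule and the inequality $\binom kl(l!)^\gamma((k-l)!)^\gamma\le(k!)^\gamma$ then show that multiplication by $\chi$ is bounded on $G^\gamma_A(U)$. This holds for every type and uses only the values of derivatives on the support of $\chi$. Put $q:=(A'/A)^{1/2}$, and choose $\delta$ so that $|y|_x\le q|y|_{x'}$ whenever $x,x'\in U$ and $|x-x'|\le\delta$.

For Item (i), let $f$ have norm one. Choose $y$ with $|y|_{x_0}=1$ and $\xi\cdot y=r:=|\xi|^*_{x_0}$. Integration by parts gives $r^k|\widehat{\chi f}(\xi)|\le C(qA)^k(k!)^\gamma$. With $u:=(r/A')^{1/\gamma}$, this reads
\[
|\widehat{\chi f}(\xi)|^{1/\gamma}\,u^k/k!\le Cq^{-k/\gamma}.
\]
Summing over $k$ proves Item (i).

For Item (ii), let $x$ be in the support of $\chi$ and $|y|_x=1$. Then $|\partial_y^ke_\xi(x)|\le(qr)^k$, which by \eqref{eq:power} is at most $(A')^k(k!)^\gamma e^{\Phi_A(r)}$. It remains to multiply by $\chi$.
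\end{proof}

\section{Identification of the Hypothesis Space}

In this section we show that $\BN$ has the order and the critical type
\begin{equation}\label{eq:tau}
\gamma:=\frac{D+1}{2}=1+\frac L2,\qquad \tau:=\frac{B}{h\,2^{L/2}},\qquad\text{where}\quad B:=\prod_{j=1}^{L-1}\beta_{m_j}
\end{equation}
and
\[
\beta_1:=\max_{u\in\R}\frac{\sigma'(u)}{\sqrt{1+\sigma(u)^2}},\qquad \beta_m:=\sigma'(0)\quad\text{for } m\ge2 .
\]
For the hyperbolic tangent, every $\beta_m$ equals $1$. For the sigmoid, $\beta_1=0.2257\ldots$ and $\beta_m=1/4$ for $m\ge2$. Neither $\gamma$ nor $\tau$ depends on $s$.

We begin with the necessary condition. It rests on a bound for the distance from a real point to the complex singularities of a network.

\begin{lemma}\label{lem:disc}
Let $U\subset\R^s$ be bounded and $0<\eta<1$. There are $R_0$ and $C$ such that, whenever $R\ge R_0$, $\|\theta\|\le R$, $x\in U$ and $|y|_x=1$, the function $\zeta\mapsto\N(x+\zeta y,\theta)$ is holomorphic and bounded by $CR$ on the disc
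\[
|\zeta|\le(1-\eta)\,\frac hB\Big(\frac{L}{R^2}\Big)^{L/2}.
\]
\end{lemma}
\begin{proof}
All error terms refer to $R\to\infty$ and are uniform in $\theta,x,y,\zeta$. For $1\le j\le L$, set
\[
z_j:=\N^j(x),\quad a_j:=\sigma(z_j),\quad S_j:=\operatorname{diag}\sigma'(z_j),\quad d_j:=\N^j(x+\zeta y)-z_j,
\]
and let $a_0:=x$. We have $d_1=\zeta\W_1y=O(R^{1-L})$. If $j<L$ and $d_j=O(R^{j-L})$, then the entries of $z_j+d_j$ lie in a thin strip about $\R$, where $\sigma$ is holomorphic and $\sigma''$ is bounded. Hence
\[
d_{j+1}=\W_{j+1}\big(S_jd_j+O(|d_j|^2)\big)=O(R^{j+1-L}).
\]
By induction, $d_L$ is holomorphic on the disc, $d_L=O(1)$, and
\begin{equation}\label{eq:lin}
d_L=\zeta\,\W_LS_{L-1}\W_{L-1}\cdots S_1\W_1y+O(R^{-1}).
\end{equation}

Call a neuron of layer $j$ \emph{active} if its entry of $z_j$ has modulus at most $\sqrt R$. Let $\widetilde\W_j$ be $\W_j$ with the rows of the inactive neurons replaced by zero, and put
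\[
r_j^2:=\|\widetilde\W_j\|_F^2+|\widetilde\W_ja_{j-1}|^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Since $z_j=\W_ja_{j-1}+\bb_j$, we have $|\widetilde\W_ja_{j-1}|\le|\bb_j|+\sqrt{m_jR}$. Thus $\sum_jr_j^2\le(1+o(1))R^2$, and the arithmetic--geometric mean inequality yields
\begin{equation}\label{eq:amgm}
r_1\cdots r_L\le(1+o(1))(R^2/L)^{L/2}.
\end{equation}
Applying the duality of $|\cdot|_x$ and $|\cdot|_x^*$ to each row gives $|\widetilde\W_1y|\le r_1$. Moreover, for $j<L$, the operator norm satisfies
\[
\|\widetilde\W_{j+1}S_j\|\le\beta_{m_j}r_{j+1}.
\]
For $m_j\ge2$ this follows from $\|S_j\|\le\sigma'(0)$. For $m_j=1$ it follows from $r_{j+1}=\|\widetilde\W_{j+1}\|_F(1+a_j^2)^{1/2}$.

Since $\sigma'$ vanishes at infinity, $S_j\W_j=S_j\widetilde\W_j+o(R)$. By \eqref{eq:lin} and \eqref{eq:amgm}, each active entry of $d_L$ therefore has modulus at most
\[
|\zeta|\big(Br_1\cdots r_L+o(R^L)\big)+o(1)\le(1-\eta)h+o(1).
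\]
Each inactive entry of $z_L+d_L$ has a real part of modulus at least $\sqrt R-O(1)$. For large $R$, all entries of $z_L+d_L$ thus stay a fixed distance away from the poles of $\sigma$. The output of layer $L$ is then holomorphic and bounded, and the network is $O(R)$.
\end{proof}

\begin{proposition}\label{prop:nec}
If $U$ is bounded and open and $A>\tau$, then $\|f\|_{G^\gamma_A(U)}\le C\|f\|_{\BN}$ for all $f\in\BN$.
\end{proposition}
\begin{proof}
Choose $\eta$ with $\tau(1-\eta)^{-\gamma}\le A$. Given $\theta$, apply Lemma \ref{lem:disc} with $R:=\max\{R_0,\|\theta\|\}$. For $x\in U$ and $|y|_x=1$, Cauchy's estimate gives
\[
|\partial_y^k\K(x,\theta)|\le CRe^{-R^2}\,k!\,\Big(\frac{B}{(1-\eta)h}\Big)^k\Big(\frac{R^2}{L}\Big)^{kL/2}.
\]
The inequality $u^k\le k!\,e^u$ with $u=2(1-\eta)R^2/L$ shows that
\[
(R^2/L)^{kL/2}\le(2(1-\eta))^{-kL/2}(k!)^{L/2}e^{(1-\eta)R^2}.
\]
As $Re^{-\eta R^2}$ is bounded, we obtain $|\partial_y^k\K(x,\theta)|\le CA^k(k!)^\gamma$ uniformly in $\theta$. By polarization, every partial derivative of $\K$ in $x$ is bounded on $U\times\Theta$. We may therefore differentiate $f_\mu$ under the integral sign, and the result follows.
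\end{proof}

We turn to the converse. Its core is the following inequality for $s=1$. Given $M>0$ and $0<A<\tau$, there is $C$ such that
\begin{equation}\label{eq:uni}
\|g\|_{\BN}\le C\int_\R|\hat g(\xi)|\,e^{\Phi_A(\jb{M}|\xi|)}d\xi\quad\text{for all smooth $g$ supported in }[-M,M].
\end{equation}
This includes the assertion that $g\in\BN$ when the integral is finite. We first treat one hidden layer.

\begin{lemma}\label{lem:base}
Inequality \eqref{eq:uni} holds for $s=1$ and $L=1$.
\end{lemma}
\begin{proof}
Here $\gamma=3/2$ and $\tau=1/(h\sqrt2)$. Let $w>0$, and let $p$ be an entire function that decays rapidly in horizontal strips. For real $x$, the function $z\mapsto\sigma(w(x-z)+ih)p(z)$ has at most one pole in $|\operatorname{Im}z|\le h/w$, at $z=x$, with residue $-p(x)/w$. The residue theorem and the periodicity of $\sigma$ give
\[
p(x)=\frac{w}{2\pi i}\int_\R\sigma(w(x-b))\big[p(b+ih/w)-p(b-ih/w)\big]db .
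\]
The function $\sigma(w(\cdot-b))$ is a network with $\|\theta\|^2=1+w^2\jb{b}^2$. By Lemma \ref{lem:sup},
\begin{equation}\label{eq:strip}
\|p\|_{\BN}\le w\sum_\pm\int_\R e^{w^2\jb{b}^2}|p(b\pm ih/w)|\,db .
\end{equation}

We next split $g$ into entire pieces. For integers $n\ge0$, let
\[
k_n(x):=\frac{\sin nx}{\pi x}\,e^{-nx^2},\qquad\text{and put}\quad p_n:=g*(k_n-k_{n-1})\quad\text{for }n\ge1.
\]
For $n\ge1$, the value $\hat k_n(\xi)$ is the probability that $|\xi-Z|\le n$, where $Z$ is a centered Gaussian variable of variance $2n$. Write $v:=\big||\xi|-n\big|$. The Gaussian tail bound gives $|\hat k_n(\xi)-\mathbf 1_{[-n,n]}(\xi)|\le2e^{-v^2/(4n)}$. Hence $g=\sum_np_n$ pointwise. Considering $v<2$ and $v\ge2$ separately, we also get
\begin{equation}\label{eq:window}
|\hat k_n(\xi)-\hat k_{n-1}(\xi)|\le4e^{-v^2/(16n)} .
\end{equation}

Choose $M_1>M$ with $\jb{M_1}/\tau<\jb{M}/A$. Then $\Phi_\tau(\jb{M_1}r)=c_1r^{2/3}$ and $\Phi_A(\jb{M}r)=c_2r^{2/3}$ with $c_1<c_2$. Set
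\[
\vartheta:=1-\frac M{M_1},\qquad E_n:=\Big(\frac{\jb{M_1}n}{\tau}\Big)^{2/3},\qquad w_n:=\min\Big\{\frac{\sqrt{E_n/2}}{\jb{M_1}},\ \frac{\vartheta\sqrt n}2\Big\}.
\]
For large $n$ the minimum is the first term, and then $w_n^2\jb{M_1}^2=E_n/2$ and $hn/w_n=E_n$. Thus $w_n$ is of order $n^{1/3}$ and
\begin{equation}\label{eq:balance}
w_n^2\jb{M_1}^2+hn/w_n=c_1n^{2/3}+O(1).
\end{equation}
We apply \eqref{eq:strip} to $p_n$ with $w=w_n$, and split the integral at $|b|=M_1$.

For real $u$ and $y$, we have $|(k_n-k_{n-1})(u+iy)|\le n\exp(n|y|+ny^2-nu^2/2)$. If $|b|>M_1$, then $b$ is at distance at least $\vartheta|b|$ from the support of $g$. Since $w_n^2\le\vartheta^2n/4$, the integrand in \eqref{eq:strip} is then at most
\[
n\|g\|_{L^1}\exp\big(Cn^{2/3}-\vartheta^2nb^2/4\big).
\]
The total contribution of $|b|>M_1$, summed over $n$, is therefore at most $C\|g\|_{L^1}\le C\|\hat g\|_{L^1}$.

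If $|b|\le M_1$, then Fourier inversion, \eqref{eq:window}, \eqref{eq:balance} and $|\xi|\le n+v$ bound the integrand by
\[
C\int_\R|\hat g(\xi)|\exp\Big(c_1n^{2/3}+Cvn^{-1/3}-\frac{v^2}{16n}\Big)d\xi .
\]
We use $n^{2/3}\le|\xi|^{2/3}+vn^{-1/3}$ and then maximize over $v$. This shows that the exponent is at most
\[
c_2|\xi|^{2/3}-(c_2-c_1)n^{2/3}+Cn^{1/3}.
\]
The sum over $n$ of these contributions is bounded by the right-hand side of \eqref{eq:uni}. Lemma \ref{lem:sup} completes the proof.
\end{proof}

Each further layer will be used to magnify short intervals. This lowers the frequency that the remaining layers have to produce.

\begin{proposition}\label{prop:uni}
Inequality \eqref{eq:uni} holds for $s=1$, every depth and all widths.
\end{proposition}
\begin{proof}
We argue by induction on $L$, starting from Lemma \ref{lem:base}. Let $L\ge2$. Denote by $\mathcal B'$, $\gamma'$ and $\tau'$ the space and the constants of the univariate architecture with widths $m_2,\dots,m_L$. Then $\gamma=\gamma'+1/2$ and $\sqrt2\,\tau=\beta_{m_1}\tau'$.

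We first design the new layer. If $m_1=1$, let $\mathbf v:=1$ and let $u_*$ attain the maximum defining $\beta_1$. If $m_1\ge2$, let $\mathbf v:=(1,-1,0,\dots,0)^\top/\sqrt2$ and $u_*:=0$. In both cases the function $\phi(u):=\mathbf v^\top\sigma((u+u_*)\mathbf v)$ is real analytic, and
\begin{equation}\label{eq:gain}
\phi'>0,\qquad \phi'(0)/\jb{\phi(0)}=\beta_{m_1}.
\end{equation}
Given a network of the shorter architecture with first matrix $\W_1'$, prepend the layer $\W_1:=w\mathbf v$, $\bb_1:=(b+u_*)\mathbf v$, and replace $\W_1'$ by $\W_1'\mathbf v^\top$. This composes the network with $\phi(w\cdot+\,b)$ and adds $w^2+(b+u_*)^2$ to $\|\theta\|^2$. Consequently,
\begin{equation}\label{eq:comp}
\|F(\phi(w\cdot+\,b))\|_{\BN}\le e^{w^2+(b+u_*)^2}\|F\|_{\mathcal B'}\quad\text{for all }F\in\mathcal B'.
\end{equation}

We next fix the constants. Choose $A_1\in(A,\tau)$ and $M_1>M$ with $\jb{M_1}/A_1<\jb{M}/A$. By \eqref{eq:gain}, there are $A'\in(0,\tau')$, $M'>|\phi(0)|$ and $\Lambda>1/\phi'(0)$ such that
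\begin{equation}\label{eq:choice}
\jb{M'}\Lambda/A'\le1/(\sqrt2A_1).
\end{equation}
Let $q:=\phi^{-1}$. Choose $\delta>0$ so that $I:=\phi([-\delta,\delta])$ lies in $[-M',M']$ and $q'<\Lambda$ on $I$. Take a cutoff $\chi$ supported in $(-\delta,\delta)$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n\delta)=1$. Take also a cutoff $\psi$ supported in $[-M_1,M_1]$ and equal to $1$ on $[-M,M]$.

For $\xi\in\R$ and $w\ge1$, define
\[
F_n(v):=\chi(q(v))\,\psi\Big(\frac{q(v)+n\delta}{w}\Big)\,e^{i(\xi/w)q(v)}\quad\text{for }v\in I,
\]
and $F_n:=0$ outside $I$. Since $\phi$ is strictly increasing, we have for all $x\in\R$
\begin{equation}\label{eq:pieces}
\psi(x)e^{i\xi x}=\sum_{|n\delta|\le wM_1+\delta}e^{i\xi n\delta/w}F_n(\phi(wx-n\delta)).
\end{equation}
The product of the first two factors of $F_n$ is a cutoff whose constant is independent of $n$ and of $w\ge1$. Lemma \ref{lem:osc} in Appendix A therefore gives $|\hat F_n(\eta)|\le Ce^{-c|\eta|^{4/5}}$ for $|\eta|\ge\Lambda|\xi|/w$. For the remaining $\eta$ we use $|\hat F_n(\eta)|\le C$. Since $1/\gamma'\le2/3<4/5$, the induction hypothesis for $(M',A')$ and \eqref{eq:choice} yield
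\[
\|F_n\|_{\mathcal B'}\le C(1+|\xi|)\exp\Big(\gamma'\Big(\frac{|\xi|}{\sqrt2A_1w}\Big)^{1/\gamma'}\Big).
\]
The sum \eqref{eq:pieces} has at most $Cw$ terms. By \eqref{eq:comp},
\[
\|\psi e_\xi\|_{\BN}\le C(1+|\xi|)\exp\Big(w^2\jb{M_1}^2+Cw+\gamma'\Big(\frac{|\xi|}{\sqrt2A_1w}\Big)^{1/\gamma'}\Big).
\]

Finally, set $E:=(\jb{M_1}|\xi|/A_1)^{1/\gamma}$ and $w:=\max\{1,\sqrt{E/2}/\jb{M_1}\}$. Then $|\xi|/(\sqrt2A_1w)\le E^{\gamma'}$, so the exponent is at most
\[
E/2+\gamma'E+C(1+\sqrt E)=\Phi_{A_1}(\jb{M_1}|\xi|)+C(1+\sqrt E).
\]
The strict inequality $\jb{M_1}/A_1<\jb{M}/A$ absorbs the lower order terms. Hence $\|\psi e_\xi\|_{\BN}\le Ce^{\Phi_A(\jb{M}|\xi|)}$. Applying Lemma \ref{lem:sup} to $g=(2\pi)^{-1}\int\hat g(\xi)\,\psi e_\xi\,d\xi$ proves \eqref{eq:uni}.
\end{proof}

We can now establish the main result in every dimension.

\begin{theorem}\label{thm:main}
Let $\gamma$ and $\tau$ be defined by \eqref{eq:tau}. Let $X\subset\R^s$ be compact, and let $U$ be a bounded open set containing $X$.

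(i) If $A>\tau$, then every $f\in\BN$ belongs to $G^\gamma_A(U)$, and $\|f\|_{G^\gamma_A(U)}\le C\|f\|_{\BN}$.

(ii) If $0<A<\tau$, then every $f\in G^\gamma_A(U)$ belongs to $\BN(X)$, and $\|f\|_{\BN(X)}\le C\|f\|_{G^\gamma_A(U)}$.
\end{theorem}
\begin{proof}
Item (i) is Proposition \ref{prop:nec}. For Item (ii), let $f$ have norm one, and fix $A<A_1<A_2<A_3<\tau$. Choose $\delta$ so that Lemma \ref{lem:loc} holds for $(A,A_1)$ and $(1+2\delta)A_2\le A_3$. By a finite partition of unity on $X$, it suffices to bound the norm of $F:=\chi f$, where $\chi$ is a cutoff whose support lies in $U$ and has diameter at most $\delta$. Let $x_0$ be a point of largest modulus in that support. Then
\begin{equation}\label{eq:decay}
|\hat F(\xi)|\le C\exp(-\Phi_{A_1}(|\xi|^*_{x_0})).
\end{equation}
If $s=1$, then \eqref{eq:uni} with $M=|x_0|$ and $A_2$ in place of $A$ completes the proof.

Let $s\ge2$. Fourier inversion in polar coordinates gives
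\begin{equation}\label{eq:ridge}
F(x)=(2\pi)^{-s}\int_{|\omega|=1}g_\omega(\omega\cdot x)\,d\omega,\qquad g_\omega(t):=\int_0^\infty\hat F(r\omega)e^{irt}r^{s-1}dr.
\end{equation}
Let $T:=\max_{x\in X}|x|$ and $J:=(-T-1,T+1)$. We claim that the functions $g_\omega$ are bounded in the univariate class $G^\gamma_{A_3}(J)$.

Put $t_0:=\omega\cdot x_0$, so that $|r\omega|^*_{x_0}=r\jb{t_0}$. By \eqref{eq:decay} and by \eqref{eq:power} with type $A_2$,
\[
|g_\omega^{(k)}(t)|\le CA_2^k(k!)^\gamma\jb{t_0}^{-k}.
\]
If $|t-t_0|\le2\delta$, then $\jb{t}\le(1+2\delta)\jb{t_0}$, and this is at most $CA_3^k(k!)^\gamma\jb{t}^{-k}$, as required. If $|t-t_0|>2\delta$, we insert the factor $e^{-\varepsilon r}$ in the integral defining $g_\omega$ and let $\varepsilon\to0$. This gives
\[
g_\omega(t)=i^s(s-1)!\int F(x)(t-\omega\cdot x)^{-s}dx,
\]
where $|t-\omega\cdot x|\ge\delta$ on the support of $F$. Hence $|g_\omega^{(k)}(t)|\le C(k+s)!\,\delta^{-k}$. Since $\gamma>1$ and $J$ is bounded, the claim follows.

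By the case $s=1$, the functions $g_\omega$ are bounded in the space over $[-T,T]$ of the univariate architecture with the same widths. Replacing its first matrix $\W_1$ by $\W_1\omega^\top$ preserves $\|\theta\|$. Thus the functions $x\mapsto g_\omega(\omega\cdot x)$ are bounded in $\BN(X)$. Lemma \ref{lem:sup} applied to \eqref{eq:ridge} completes the proof.
\end{proof}

In particular, $\BN(X)$ contains all cutoffs, although every finite linear combination of networks is real analytic.

\section{Capacity Theorems for Learning}

In this section we derive exact asymptotics for learning in $\BN$. All spaces are real. The compact set $X$ has positive Lebesgue measure $|X|$ and a boundary of measure zero. Let $\mathcal U$ be the closed unit ball of $\BN(X)$, let $\omega_s$ be the volume of the Euclidean unit ball, and set
\begin{equation}\label{eq:V}
\kappa:=\gamma s=\frac{s(D+1)}2,\qquad V:=\omega_s\Big(\frac{\tau}{2\pi\gamma^\gamma}\Big)^s\operatorname{vol}_{\mathbb H}(X).
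\end{equation}
We first show that $\mathcal U$ has asymptotically $V\lambda^\kappa$ degrees of freedom at accuracy $e^{-\lambda}$.

\begin{proposition}\label{prop:dim}
Let $0<\varepsilon<1$. For all sufficiently large $\lambda$, the following statements hold.

(i) There is a subspace $P_\lambda\subset C(X)$ of dimension at most $(1+\varepsilon)V\lambda^\kappa$ such that every $f\in\mathcal U$ is within uniform distance $e^{-\lambda}$ of $P_\lambda$.

(ii) There is a finite-dimensional subspace $Q_\lambda\subset\BN(X)$ of dimension at least $(1-\varepsilon)V\lambda^\kappa$ on which $\|f\|_{\BN(X)}\le e^\lambda\|f\|_{L^2(X)}$.
\end{proposition}
\begin{proof}
The ellipsoid $\{\xi:|\xi|_x^*\le r\}$ has volume $\omega_sr^s/\jb{x}$. Hence, for fixed $x$, $\ell$ and $A$, as $\lambda\to\infty$,
\begin{equation}\label{eq:count}
\#\Big\{\xi\in\frac{2\pi}{\ell}\mathbb Z^s:\Phi_A(|\xi|^*_x)\le\lambda\Big\}\sim\omega_s\Big(\frac{A}{2\pi\gamma^\gamma}\Big)^s\frac{\ell^s}{\jb{x}}\,\lambda^\kappa .
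\end{equation}
This set is symmetric, so its cardinality is the dimension of the space of real trigonometric polynomials with these frequencies. Fix a bounded open set $U\supset X$. In each part we first choose $A<A'$ close to $\tau$ and a small $\eta>0$. We then take a grid of cubes of side $\ell$ with centers $x_j$, where $\ell$ is small enough for Lemma \ref{lem:loc} to apply.

For Item (i), let $\tau<A<A'$ and use the cubes that meet $X$. Choose cutoffs $\chi_j$ that sum to $1$ on $X$ and are supported in the open concentric cubes of side $(1+\eta)\ell$. Extend $f\in\mathcal U$ to an element of $\BN$ of norm at most $2$, and expand $\chi_jf$ in a Fourier series on the enlarged cube. By Theorem \ref{thm:main}(i) and Lemma \ref{lem:loc}(i), the coefficients are at most $C\exp(-\Phi_{A'}(|\xi|^*_{x_j}))$. Keeping the frequencies with $\Phi_{A'}(|\xi|^*_{x_j})\le(1+\eta)\lambda$ thus leaves a uniform error at most $Ce^{-(1+\eta/2)\lambda}$. Multiply each truncated series by a fixed continuous function that is supported in the enlarged cube and equals $1$ on the support of $\chi_j$. The sum over $j$ approximates $f$ within $e^{-\lambda}$ for large $\lambda$. We let $P_\lambda$ be the space of all sums of this form with arbitrary real trigonometric polynomials having the retained frequencies.

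For Item (ii), let $A<A'<\tau$ and use the cubes contained in $X$. Choose a cutoff $\chi_j$ supported in the interior of the $j$th cube and equal to $1$ on the concentric cube of side $(1-\eta)\ell$. Let $Q_\lambda$ consist of the real functions $f=\sum c_{j,\xi}\chi_je_\xi$, where
\[
\xi\in\frac{2\pi}{(1-\eta)\ell}\mathbb Z^s,\qquad\Phi_A(|\xi|^*_{x_j})\le(1-\eta)\lambda .
\]
Orthogonality on the smaller cubes gives $|c_{j,\xi}|\le C\|f\|_{L^2(X)}$, and in particular linear independence. By Theorem \ref{thm:main}(ii), Lemma \ref{lem:loc}(ii) and \eqref{eq:count},
\[
\|f\|_{\BN(X)}\le C\lambda^\kappa e^{(1-\eta)\lambda}\|f\|_{L^2(X)}\le e^\lambda\|f\|_{L^2(X)}
\]
for large $\lambda$.

In both parts, $\sum_j\ell^s/\jb{x_j}\to\operatorname{vol}_{\mathbb H}(X)$ as $\ell\to0$. Summing \eqref{eq:count} over the cubes gives the stated dimensions, once $A,A'$ are close enough to $\tau$ and $\eta,\ell$ are small enough.
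\end{proof}

We consider three measures of capacity. The first is the value of the minimum norm interpolation (MNI) problem of \cite{WXY}, for the best $n$ distinct points and the worst bounded labels:
\[
\mathcal M_n:=\inf_{x_1,\dots,x_n\in X}\ \sup_{y\in[-1,1]^n}\ \inf\{\|f\|_{\BN}:f(x_j)=y_j,\ 1\le j\le n\}.
\]
It is unchanged if $\BN$ is replaced by $\BN(X)$. The second is the metric entropy $\mathcal H(\delta)$, the natural logarithm of the least number of balls of radius $\delta$ in $C(X)$ that cover $\mathcal U$. The third is the minimax risk
\[
\mathcal R_n:=\inf_{\tilde f}\ \sup_{f\in\mathcal U}\ \mathbb E\|\tilde f-f\|_{L^2(X)}^2,
\]
where the estimator $\tilde f$ observes $f$ on $X$ in Gaussian white noise of level $n^{-1/2}$.

\begin{theorem}\label{thm:cap}
Let $\kappa$ and $V$ be defined by \eqref{eq:V}. As $n\to\infty$ and $\delta\to0$,
\[
\log\mathcal M_n\sim\Big(\frac nV\Big)^{1/\kappa},\qquad
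\mathcal H(\delta)\sim\frac{V}{\kappa+1}\Big(\log\frac1\delta\Big)^{\kappa+1},\qquad
\mathcal R_n\sim\frac Vn\Big(\frac{\log n}{2}\Big)^\kappa .
\]
\end{theorem}
\begin{proof}
We apply Proposition \ref{prop:dim} with a small fixed $\varepsilon$, which tends to zero at the end of each argument.

We begin with the MNI problem. Define $\lambda$ by $(1+\varepsilon)V\lambda^\kappa=n-1$. For any $n$ points there is $a\in\R^n$ with $\sum|a_j|=1$ and $\sum a_jp(x_j)=0$ for all $p\in P_\lambda$. Every interpolant $f$ of the labels $y_j:=\operatorname{sign}a_j$ satisfies
\[
1=\sum_ja_jf(x_j)\le e^{-\lambda}\|f\|_{\BN(X)}.
\]
Hence $\mathcal M_n\ge e^\lambda$. For the reverse bound, define $\lambda$ by $(1-\varepsilon)V\lambda^\kappa=n$. Take linearly independent $f_1,\dots,f_n\in Q_\lambda$ and points of $X$ that maximize $|\det[f_i(x_j)]|$. By Cramer's rule, the Lagrange basis at these points is bounded by $1$ on $X$. All labels in $[-1,1]^n$ thus have an interpolant in $Q_\lambda$ bounded by $n$, and $\mathcal M_n\le n|X|^{1/2}e^\lambda$. This proves the first formula.

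For the entropy, fix an integer $J$ and set $\lambda_j:=j\lambda/J$. A subset of $\mathcal U$ of diameter $O(e^{-\lambda_{j-1}})$ is within $e^{-\lambda_j}$ of a subset of $P_{\lambda_j}$ of diameter $O(e^{-\lambda_{j-1}})$. By comparison of volumes, it is covered by $(Ce^{\lambda/J})^{\dim P_{\lambda_j}}$ balls of radius $2e^{-\lambda_j}$. Starting from the bounded set $\mathcal U$ and iterating, we get
\[
\mathcal H(2e^{-\lambda})\le(1+\varepsilon)V\Big(\frac\lambda J+C\Big)\sum_{j=1}^J\lambda_j^\kappa .
\]
Conversely, for $1\le j<J$, the $L^2$ ball of radius $e^{-\lambda_j}$ in $Q_{\lambda_j}$ lies in $\mathcal U$. It contains a $5e^{-\lambda_{j+1}}$-separated set with at least $(e^{\lambda/J}/5)^{\dim Q_{\lambda_j}}$ elements. Choose one element $f_j$ from each set and form $J^{-1}\sum_jf_j\in\mathcal U$. If two choices first differ at the index $j$, then for large $\lambda$ the $L^2$ distance between the resulting functions is at least
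\[
J^{-1}\Big(5e^{-\lambda_{j+1}}-2\sum_{i>j}e^{-\lambda_i}\Big)\ge J^{-1}e^{-\lambda}.
\]
Therefore
\[
\mathcal H\Big(\frac{e^{-\lambda}}{3J|X|^{1/2}}\Big)\ge(1-\varepsilon)V\Big(\frac\lambda J-\log5\Big)\sum_{j=1}^{J-1}\lambda_j^\kappa .
\]
Letting first $\lambda$ and then $J$ tend to infinity proves the second formula.

For the risk, take $\lambda:=\frac12\log n$ and project the observation orthogonally onto the image of $P_\lambda$ in $L^2(X)$. The squared bias is at most $|X|/n$ and the variance is at most $(\dim P_\lambda)/n$. This gives the upper bound. For the lower bound, take $\lambda:=(\frac12-\varepsilon)\log n$ and $d:=\lceil(1-\varepsilon)V\lambda^\kappa\rceil$ orthonormal functions in $Q_\lambda$. Their combinations with coefficients in $[-a,a]$, where $a:=e^{-\lambda}/\sqrt d$, lie in $\mathcal U$. The van Trees inequality \cite{GL} states that the Bayes risk for a normal mean, observed with variance $1/n$, is at least $(n+\mathcal I)^{-1}$, where $\mathcal I$ is the Fisher information of the prior. We give the coefficients independent priors with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. Then $\mathcal I=\pi^2/a^2=o(n)$, and $\mathcal R_n\ge(1-o(1))d/n$.
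\end{proof}

To conclude this section, we compare the spaces of different architectures.

\begin{theorem}\label{thm:order}
Let $\N$ and $\widetilde\N$ have the same activation and input dimension, depths $D$ and $\widetilde D$, and critical types $\tau$ and $\widetilde\tau$. If $D<\widetilde D$, or if $D=\widetilde D$ and $\tau<\widetilde\tau$, then $\BN(X)$ is a proper subspace of $\mathcal B_{\widetilde\N}(X)$.
\end{theorem}
\begin{proof}
Let $\widetilde\gamma:=(\widetilde D+1)/2$. In either case there are $A>\tau$ and $\widetilde A<\widetilde\tau$ with $G^\gamma_A(U)\subseteq G^{\widetilde\gamma}_{\widetilde A}(U)$. Theorem \ref{thm:main} gives the inclusion. If the two spaces were equal, their norms would be equivalent by the open mapping theorem. The two sequences $\log\mathcal M_n$ would then differ by a bounded amount, contrary to Theorem \ref{thm:cap}.
\end{proof}

\section{Concluding Remarks}

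We have described the hypothesis space of \cite{WXY}, for the sigmoid and the hyperbolic tangent, by conditions on derivatives that make no reference to networks. The description concerns compact input sets and the Gaussian weight. Like the root test for power series, it does not decide the critical case $A=\tau$. We therefore do not claim that two architectures with the same depth and the same critical type have identical spaces.

The main findings are the following.
\begin{description}
\item[1. Depth Determines the Order.] The space of depth $D$ has Gevrey order $(D+1)/2$. One more layer strictly enlarges it, even if all widths are reduced to one at the same time.
\item[2. Width Two Attains the Largest Type.] For the sigmoid, each hidden layer of width one, other than the last, multiplies the critical type by $4\beta_1\approx0.903$. The type has no other dependence on the widths, and for the hyperbolic tangent it has none.
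\item[3. Hyperbolic Volume Determines the Capacity.] To leading order, the logarithmic cost of interpolation, the metric entropy and the minimax risk depend on the set $X\subset\R^s$ only through its hyperbolic volume, with the constants given in Theorem \ref{thm:cap}.
\end{description}

\appendix
\section{Necessary Facts on Cutoff Functions}

Cutoffs are the compactly supported Gevrey functions of order $5/4$. We use the following standard facts \cite[Section 1.4]{Rodino}. For a compact subset of an open set, there is a nonnegative cutoff that equals $1$ on the compact set and is supported in the open set. Partitions of unity, including periodic ones, can be formed from cutoffs. Products of cutoffs are cutoffs, and so is the composition of a cutoff with a real analytic change of variables defined near its support. The constant of the resulting cutoff depends only on the constants of the given ones, on the change of variables, and on a fixed compact set containing the support.

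The next lemma is a version of the principle of nonstationary phase. We include a proof because the precise threshold matters in Proposition \ref{prop:uni}.

\begin{lemma}\label{lem:osc}
Let $q$ be real-valued and real analytic near a compact interval $I$, with $\max_I|q'|<\Lambda$. Let $a$ be smooth and supported in $I$, with $|a^{(k)}|\le C_0^{k+1}(k!)^{5/4}$ for all $k\ge0$. There are $C,c>0$, depending only on $q$, $I$, $\Lambda$ and $C_0$, such that
\[
\big|\widehat{ae^{i\lambda q}}(\eta)\big|\le Ce^{-c|\eta|^{4/5}}\quad\text{for all real $\lambda,\eta$ with }|\eta|\ge\Lambda|\lambda|.
\]
\end{lemma}
\begin{proof}
We may assume that $|\eta|$ is large. Choose $\vartheta\in(0,1)$ and $r_0>0$ so that $q$ is holomorphic, with $|q'|\le\vartheta\Lambda$, at all complex points within distance $r_0$ of $I$. Put $\mu:=\vartheta|\eta|$. On a circle of radius $r\le r_0$ centered in $I$, we have $|e^{i\lambda q}|\le e^{\mu r}$. Cauchy's estimate with $r=j/\mu$ gives
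\[
|(e^{i\lambda q})^{(j)}|\le j!\,(e/j)^j\mu^j\le e\sqrt j\,\mu^j\quad\text{on }I,\qquad1\le j\le r_0\mu .
\]
For $l\le k$ we have $|a^{(l)}|\le C_0(C_0k^{5/4})^l$. By Leibniz' rule,
\[
|(ae^{i\lambda q})^{(k)}|\le eC_0\sqrt k\,(\mu+C_0k^{5/4})^k,\qquad1\le k\le r_0\mu .
\]
Take $k:=\lfloor c_0|\eta|^{4/5}\rfloor$, where $C_0c_0^{5/4}=(1-\vartheta)/2$. This value is admissible for large $|\eta|$. Integrating by parts $k$ times bounds the Fourier transform by $C\sqrt k\,((1+\vartheta)/2)^k$, which proves the lemma.
\end{proof}

\end{document}
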